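\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ran}{{\cal R}(A^T)}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{A Short Proof of the Sparse Recovery Stability of Dantzig Selector and LASSO}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Zhao and Li proved that general Dantzig selector (DS) and LASSO problems are stable when the transposed design matrix has the weak range space property. Their proof constructs dual feasible points for three linear programs and, for nonlinear norms, relies on Barvinok's polytope approximation and a convergence analysis of relaxed solution sets. We show that these steps can be avoided. Our analysis compares the signal directly with one optimal solution, and uses the matrix assumption only in an elementary inequality between their $\ell_1$-norms. Each of the three stability theorems of Zhao and Li, with its original Robinson's constant, then takes a few lines. By keeping the measurements of that optimal solution fixed, we also prove stability for all norms at once, with no linear program or polytope. The resulting bounds have no additive error term, and their coefficients depend only on the two given matrices. For LASSO, the range space assumption turns out to be unnecessary.

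\section{Introduction}

Throughout, $\phi$ is a norm on $\R^q$ with dual norm $\phi^*$, normalized by $\phi(\e_i)=\phi^*(\e_i)=1$ on the standard basis. The matrices $A\in\R^{m\times n}$ $(m<n)$ and $M\in\R^{m\times q}$ $(m\le q)$ have rank $m$. For measurements $y\in\R^m$ we write
$$\vartheta(x)=M^T(Ax-y).$$
We study the Dantzig selector (DS) with parameter $\tau\ge0$,
\begin{equation}\label{DS}
\min_x\{\|x\|_1:~\phi(\vartheta(x))\le\tau\},
\end{equation}
and the LASSO with parameter $\mu>0$,
\begin{equation}\label{LASSO}
\min_x\{\phi(\vartheta(x)):~\|x\|_1\le\mu\}.
\end{equation}
The selector of Cand\`es and Tao \cite{CT07} is (\ref{DS}) with $M=A$ and $\phi=\|\cdot\|_\infty$. Tibshirani's problem \cite{T96} is (\ref{LASSO}) with $M=I$ and $\phi=\|\cdot\|_2$.

Classical recovery bounds assume the restricted isometry property (RIP), the null space property (NSP), or some other condition that makes the noiseless solution unique (see \cite{FR13,GHS11,NPV24}). Zhao, Jiang and Luo \cite{ZJL19} allowed multiple solutions and bounded the distance from the signal to the solution set under the weak range space property (weak RSP) of $A^T$. Zhao and Li \cite{ZL17} obtained such bounds for (\ref{DS}) and (\ref{LASSO}). Their main result has three parts: Theorem 3.2 of \cite{ZL17} for the linear DS, Theorem 4.5 for the nonlinear DS, and Theorem 5.3 for LASSO. In each case they build a dual feasible point from the weak RSP and apply Hoffman's error bound \cite{H52,R73} to a system of optimality conditions. The two nonlinear cases also use Barvinok's theorem \cite{B14} and five lemmas on polytopes, projections and Hausdorff convergence, and the bounds contain an additive term $\delta>0$. The later extension by Xu and Zhao \cite{XZ19} likewise uses a dual construction, a polytope and a projection lemma.

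The aim of this paper is a simpler proof of all three parts. It differs from the earlier analysis in three respects.

(i) No dual point is constructed. The weak RSP serves only to compare $\|x\|_1$ with the optimal value (Lemma 2.4). For LASSO even this comparison is not needed.

(ii) The shape of the unit ball of $\phi$ is irrelevant to stability. If $z$ is an optimal solution, then $\vartheta$ is constant on $\{u:Au=Az\}$, so we look for a solution near $x$ inside this affine space. A short penalty argument (Lemma 2.2) finds one. This gives Theorems 4.2(i) and 5.1(i), which contain no $\delta$ and whose coefficients are independent of $y,\tau,\mu$ and $\phi$.

(iii) The inequalities of \cite{ZL17} are recovered with their own constants in Theorems 3.1, 4.2(ii) and 5.1(ii), the last two with the coefficient of Robinson's constant halved. Linear programs and polytopes appear there because these constants are defined through them. A finite subcover and the triangle inequality replace the approximation theory. This part does not use Lemma 2.2, and part (ii) does not use Hoffman's bound.

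Several ingredients are borrowed. The vector $\zeta$ in Lemma 2.4, the estimate of $\zeta^Tx$, the constant $c$ and the sign argument in Theorem 2.5 come from \cite{ZL17} (see also \cite{ZJL19}). Lemma 2.1 is a case of the Hoffman--Robinson bound, with its standard proof. Fixing $Ax$ to obtain a polyhedral problem is a device of Luo and Tseng \cite{LT92}, used for uniqueness of $\ell_1$-minimizers in \cite{ZYC15}. Lemma 2.2 is an explicit form of the known weak sharpness of linear programs \cite{BF93}. Its proof combines exact regularization \cite{MM79,FT07} with the usual derivation of error bounds from lower bounds on subgradients \cite{AC02}. The position of $\ran$ relative to the faces of the cube was used to study uniqueness in \cite{ST20}. Our contribution is the reduction of the stability theorems to these elementary facts.

Section 2 contains the three basic lemmas. Sections 3 and 4 treat the linear and the nonlinear DS, and Section 5 treats LASSO.

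\section{Preliminaries}

\subsection{Notations}

We write $\e$ for a vector of ones of suitable size, $(\cdot)^+$ for the componentwise positive part, and $\sigma_k(x)_1$ for the $\ell_1$-distance from $x$ to the $k$-sparse vectors. The Euclidean and Hausdorff distances are $\dist$ and $d^{\cal H}$. Problems (\ref{DS}) and (\ref{LASSO}) have optimal values $\varrho^*,\rho^*$ and solution sets $S^*,\Lambda^*$, respectively. Both sets are nonempty and compact. Hence a bound on the distance from $x$ to either set is a bound on $\|x-x^*\|_2$ for some optimal solution $x^*$. Since $\phi^*(\e_i)=1$, we have $\|\cdot\|_\infty\le\phi$.

Let $P=A^T(AA^T)^{-1}A$ be the orthogonal projection onto the range space $\ran$. As in \cite{ZL17}, put
$$c=\max_J\|M_J^{-1}(AA^T)^{-1}A\|_{\infty\to1},$$
where $M_J$ runs over the invertible $m\times m$ submatrices of $M$. If $B=M_J^{-1}(AA^T)^{-1}A$, then $P=B^TM_J^TA$ and $\|B^T\|_{\infty\to1}=\|B\|_{\infty\to1}\le c$. Also $M^TA(x-z)=\vartheta(x)-\vartheta(z)$. So for any $x,z\in\R^n$, the vector $p=P(x-z)$ satisfies
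\begin{equation}\label{p}
A(x-p)=Az,\qquad \|p\|_2\le\|p\|_1\le c\,\big(\|\vartheta(x)\|_\infty+\|\vartheta(z)\|_\infty\big).
\end{equation}

\subsection{Robinson's constant and Hoffman's lemma}

Robinson's constant $\sigma_{\infty,2}(M^1,M^2)$, as used in \cite{ZL17}, is the least number $\gamma$ with the following property. For every set $S$ of row indices of $M^1$ and every $(d',d'',d)$ of Euclidean norm at most one, the system
\begin{equation}\label{Rob}
\lambda_S\le d',\quad -\lambda\le d'',\quad (M^1)^T\lambda+(M^2)^T\nu=d,
\end{equation}
if solvable, has a solution with $\|(\lambda,\nu)\|_\infty\le\gamma$. This number is finite \cite{R73}.

Consider a linear program $\min\{f^Tv:Gv\le b\}$ with finite optimal value $\omega$ and solution set $V^*$. Let $\max\{g^Tw:w\in W\}$ be its dual, in any of the usual forms. Write the optimality system
\begin{equation}\label{KKT}
Gv\le b,\quad w\in W,\quad f^Tv-g^Tw=0
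\end{equation}
as $M^1a\le b^1$, $M^2a=b^2$, where $a=(v,w)$. We call $\sigma_{\infty,2}(M^1,M^2)$ the \emph{Robinson's constant of the program}. It depends on how (\ref{KKT}) is written, for example on whether redundant inequalities are kept. Everything below holds for every such choice, and so for the matrices displayed in \cite{ZL17}.

\vskip 0.07in
\textbf{Lemma 2.1.} \emph{If $\gamma$ is the Robinson's constant of the program, then for every $v$,}
$$\dist(v,V^*)\le\gamma\left\{\|(Gv-b)^+\|_1+|f^Tv-\omega|\right\}.$$

\emph{Proof.} By linear programming duality, some $w^*\in W$ has $g^Tw^*=\omega$. Let $\bar a=(\bar v,\bar w)$ be the solution of (\ref{KKT}) nearest to $a=(v,w^*)$. Then $\bar v\in V^*$, and we may assume $a\ne\bar a$. The unit vector $d=(a-\bar a)/\|a-\bar a\|_2$ is normal to the polyhedron (\ref{KKT}) at $\bar a$. By Farkas' lemma, (\ref{Rob}) is solvable with $d'=0$, $d''=0$ and $S$ the set of inequalities inactive at $\bar a$. For a solution with $\|(\lambda,\nu)\|_\infty\le\gamma$,
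$$\|a-\bar a\|_2=d^T(a-\bar a)=\lambda^T(M^1a-b^1)+\nu^T(M^2a-b^2)\le\gamma\left\{\|(Gv-b)^+\|_1+|f^Tv-\omega|\right\},$$
because $\lambda\ge0$ and $w^*$ satisfies all dual constraints. ~$\Box$

\subsection{Least $\ell_1$-norm points and faces of the cube}

Call $z\in\R^n$ \emph{minimal} if $\|z\|_1\le\|u\|_1$ whenever $Au=Az$. Any minimizer of the $\ell_1$-norm under constraints that involve only $Ax$ is minimal. By the first-order optimality condition, $z$ is minimal if and only if $\ran$ meets the subdifferential
$$F(z)=\partial\|z\|_1=\{\zeta\in[-1,1]^n:~\zeta_i=\mathrm{sign}(z_i)\textrm{ whenever }z_i\ne0\}.$$
The sets $F(z)$ are the finitely many faces of the cube $[-1,1]^n$. Since $m<n$, some vertex lies outside $\ran$. Thus
$$\eta=\min\{\dist(F(z),\ran):~F(z)\cap\ran=\emptyset\}$$
is a positive number that depends only on $A$.

\vskip 0.07in
\textbf{Lemma 2.2.} \emph{For every $u\in\R^n$ there is a minimal point $u^*$ with $Au^*=Au$ and}
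$$\eta\,\|u-u^*\|_2\le\|u\|_1-\|u^*\|_1 .$$

\emph{Proof.} The minimal points of $\{v:Av=Au\}$ form a nonempty compact set and have a common $\ell_1$-norm. Let $u^*$ be the one nearest to $u$. For $0<\beta<\eta$, let $\bar v$ minimize $\|v\|_1+\beta\|v-u\|_2$ subject to $Av=Au$. By optimality, $\zeta+\beta h\in\ran$ for some $\zeta\in F(\bar v)$ and $\|h\|_2\le1$. So $F(\bar v)$ is within distance $\beta<\eta$ of $\ran$, and must meet it. Hence $\bar v$ is minimal, and
$$\|u^*\|_1+\beta\|u^*-u\|_2\le\|\bar v\|_1+\beta\|\bar v-u\|_2\le\|u\|_1 .$$
Let $\beta\uparrow\eta$. ~$\Box$

\subsection{Stability and weak RSP condition}

\textbf{Definition 2.3.} \cite{ZJL19,ZL17} $A^T$ has the \emph{weak RSP of order $k$} if $\ran$ meets $F(s)$ for every $k$-sparse $s\in\{0,1,-1\}^n$.

\vskip 0.07in
Equivalently, every $k$-sparse vector is minimal. Any condition that guarantees exact $\ell_1$-recovery of $k$-sparse vectors therefore implies the weak RSP. This covers the coherence, RIP, NSP and RSP conditions in the corollaries of \cite{ZL17}. The assumption enters our bounds only through the next lemma.

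\vskip 0.07in
\textbf{Lemma 2.4.} \emph{Let $A^T$ have the weak RSP of order $k$. If $x\in\R^n$, $z$ is minimal and $p=P(x-z)$, then}
$$\big|\,\|x\|_1-\|z\|_1\big|\le2\sigma_k(x)_1+\|p\|_1 .$$

\emph{Proof.} Since $A(x-p)=Az$, minimality gives $\|z\|_1\le\|x\|_1+\|p\|_1$. For the other direction, take $\zeta\in\ran$ with $\|\zeta\|_\infty\le1$ and $\zeta_ix_i=|x_i|$ at the $k$ largest entries of $|x|$. As $P\zeta=\zeta$,
$$\|x\|_1-2\sigma_k(x)_1\le\zeta^Tx=\zeta^Tz+\zeta^Tp\le\|z\|_1+\|p\|_1.\quad\Box$$

For completeness, we include the necessity of the assumption.

\vskip 0.07in
\textbf{Theorem 2.5.} \emph{Suppose that each $k$-sparse $s\in\{0,1,-1\}^n$ satisfies $\dist(s,S^*)<1$ for $y=As$ and some $\tau\ge0$. Then $A^T$ has the weak RSP of order $k$.}

\vskip 0.07in
\emph{Proof.} Take $z\in S^*$ with $\|s-z\|_2<1$. Then $z$ has the signs of $s$ on the support of $s$, so $F(z)\subseteq F(s)$. Since $z$ is minimal, $F(z)$ meets $\ran$. ~$\Box$

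\vskip 0.07in
Only the minimality of $z$ was used. The proof therefore also gives Theorem 2.7 of \cite{ZL17}, where a convex function replaces $\phi$ and the error for sparse vectors is assumed to tend to zero with $\tau$.

\section{Dantzig selectors with linear constraints}

Let $\phi=\alpha\|\cdot\|_\infty+(1-\alpha)\|\cdot\|_1$ with $\alpha\in[0,1]$. The linear program
\begin{equation}\label{LP1}
\min_{(u,t,\xi,r)}\{\e^Tt:~\pm u\le t,~~\alpha\xi+(1-\alpha)\e^Tr\le\tau,~~\pm\vartheta(u)\le\xi\e,~~\pm\vartheta(u)\le r\}
\end{equation}
has value $\varrho^*$, and the $u$-parts of its solutions form $S^*$. Let $\gamma$ be its Robinson's constant. The following is Theorem 3.2 of \cite{ZL17}.

\vskip 0.07in
\textbf{Theorem 3.1.} \emph{Let $A^T$ have the weak RSP of order $k$. Then for every $x\in\R^n$,
$$\dist(x,S^*)\le\gamma\left\{(\phi(\vartheta(x))-\tau)^++2\sigma_k(x)_1+c\,(\tau+\|\vartheta(x)\|_\infty)\right\}.$$
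For feasible $x$ the first term vanishes, and the bound is at most $2\gamma\{\sigma_k(x)_1+c\tau\}$.}

\vskip 0.07in
\emph{Proof.} The point $(x,|x|,\|\vartheta(x)\|_\infty,|\vartheta(x)|)$ has objective value $\|x\|_1$ in (\ref{LP1}). It satisfies every constraint except possibly the one containing $\tau$, which it violates by $(\phi(\vartheta(x))-\tau)^+$. Any $z\in S^*$ is minimal and has $\|\vartheta(z)\|_\infty\le\tau$. So Lemma 2.4 and (\ref{p}) give
\begin{equation}\label{gap}
\big|\,\|x\|_1-\|z\|_1\big|\le2\sigma_k(x)_1+c\,(\tau+\|\vartheta(x)\|_\infty).
\end{equation}
Now apply Lemma 2.1 with $\omega=\|z\|_1$. ~$\Box$

\section{Dantzig selectors with nonlinear constraints}

From now on $\phi$ is any norm normalized as in Section 1. To state the bounds in the form given in \cite{ZL17}, call $\Gamma\in\R^{q\times\widehat n}$ \emph{admissible} if its columns have $\phi^*$-norm one and include all $\pm\e_i$. For every $r\in\R^q$ we then have
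\begin{equation}\label{sand}
\|r\|_\infty\le\max_j\,(\Gamma^Tr)_j\le\phi(r).
\end{equation}
Both solution sets have the form $\Omega=\{u:\|u\|_1\le b_1,~\phi(\vartheta(u))\le b_2\}$, with $(b_1,b_2)=(\varrho^*,\tau)$ for $S^*$ and $(b_1,b_2)=(\mu,\rho^*)$ for $\Lambda^*$. Put
$$\Omega_\Gamma=\{u:~\|u\|_1\le b_1,~\Gamma^T\vartheta(u)\le b_2\e\}\supseteq\Omega .$$
An admissible $\Gamma$ is \emph{$\delta$-accurate for $\Omega$} if $d^{\cal H}(\Omega,\Omega_\Gamma)\le\delta$. In that case the triangle inequality gives
\begin{equation}\label{tri}
\dist(x,\Omega)\le\delta+\dist(x,\Omega_\Gamma)\quad\textrm{for all }x.
\end{equation}
The polytopes fixed in the hypotheses of Theorems 4.5 and 5.3 of \cite{ZL17} are of the form $\{r:\Gamma^Tr\le\e\}$ with $\Gamma$ $\delta$-accurate for $S^*$ and $\Lambda^*$, respectively. Our bounds hold for every such $\Gamma$, and compactness shows that one exists.

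\vskip 0.07in
\textbf{Lemma 4.1.} \emph{For every $\delta>0$ there is a $\delta$-accurate matrix for $\Omega$.}

\vskip 0.07in
\emph{Proof.} Each point of the compact set $\{u:\|u\|_1\le b_1,~\dist(u,\Omega)\ge\delta\}$ has $\phi(\vartheta(u))>b_2$. So this set is covered by the open sets $\{u:a^T\vartheta(u)>b_2\}$ with $\phi^*(a)=1$. Take as columns the vectors $a$ of a finite subcover and all $\pm\e_i$. ~$\Box$

\vskip 0.07in
Given an admissible $\Gamma$, let $\overline\gamma$ be the Robinson's constant of
\begin{equation}\label{LP2}
\min_{(u,t)}\{\e^Tt:~\pm u\le t,~~t\ge0,~~\Gamma^T\vartheta(u)\le\tau\e\}.
\end{equation}

\textbf{Theorem 4.2.} \emph{Let $A^T$ have the weak RSP of order $k$, and let $x\in\R^n$.}

(i) \emph{For all $y$ and all $\tau\ge0$,}
$$\dist(x,S^*)\le\frac2\eta\,\sigma_k(x)_1+c\Big(1+\frac2\eta\Big)(\tau+\|\vartheta(x)\|_\infty).$$

(ii) \emph{If $\Gamma\in\R^{q\times\widehat n}$ is $\delta$-accurate for $S^*$, then
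$$\dist(x,S^*)\le\delta+\overline\gamma\left\{\widehat n\,(\phi(\vartheta(x))-\tau)^++2\sigma_k(x)_1+c\,(\tau+\|\vartheta(x)\|_\infty)\right\}.$$
For feasible $x$ this is at most $\delta+2\overline\gamma\{\sigma_k(x)_1+c\tau\}$.}

\vskip 0.07in
\emph{Proof.} (i) Fix $z\in S^*$, and put $p=P(x-z)$ and $u=x-p$, so that $Au=Az$. The point $u^*$ of Lemma 2.2 is minimal and has $Au^*=Az$. Hence $\|u^*\|_1=\|z\|_1$ and $u^*\in S^*$. By Lemmas 2.2 and 2.4,
$$\eta\|u-u^*\|_2\le\|x\|_1+\|p\|_1-\|z\|_1\le2\sigma_k(x)_1+2\|p\|_1 .$$
Since $\|x-u^*\|_2\le\|p\|_2+\|u-u^*\|_2$ and $\|\vartheta(z)\|_\infty\le\tau$, the claim follows from (\ref{p}).

(ii) By (\ref{sand}), problem (\ref{LP2}) is a relaxation of (\ref{DS}). So the $u$-part $z$ of any of its solutions lies in $S^*_\Gamma$. Such a $z$ is minimal and has $\|\vartheta(z)\|_\infty\le\tau$, so (\ref{gap}) holds, and $\|z\|_1$ is the value of (\ref{LP2}). By (\ref{sand}) again, the point $(x,|x|)$ violates at most $\widehat n$ constraints, each by at most $(\phi(\vartheta(x))-\tau)^+$. Apply Lemma 2.1 and then (\ref{tri}). ~$\Box$

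\vskip 0.07in
Part (ii) implies Theorem 4.5 of \cite{ZL17}, whose bound has $2\overline\gamma$ in place of $\overline\gamma$ and $\phi(\vartheta(x))$ in place of $\|\vartheta(x)\|_\infty$. Part (i) and Theorem 2.5 give the following characterization.

\vskip 0.07in
\textbf{Corollary 4.3.} \emph{$A^T$ has the weak RSP of order $k$ if and only if there are constants $C',C''$ such that $\dist(x,S^*)\le C'\sigma_k(x)_1+C''\tau$ for all $y$, all $\tau\ge0$ and all $x$ feasible for (\ref{DS}).}

\section{The LASSO problem}

Given an admissible $\Gamma$, let $\widehat\gamma$ be the Robinson's constant of
\begin{equation}\label{LP3}
\min_{(u,t,\rho)}\{\rho:~\pm u\le t,~~\e^Tt\le\mu,~~\Gamma^T\vartheta(u)\le\rho\e,~~(t,\rho)\ge0\}.
\end{equation}
The next theorem makes no range space assumption.

\vskip 0.07in
\textbf{Theorem 5.1.} \emph{Let $x\in\R^n$.}

(i) \emph{For all $y$ and all $\mu>0$,
$$\dist(x,\Lambda^*)\le\frac1\eta(\|x\|_1-\mu)^++c\Big(1+\frac1\eta\Big)\big(\phi(\vartheta(x))+\rho^*\big).$$
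If $\|x\|_1\le\mu$, this is at most $2c(1+1/\eta)\,\phi(\vartheta(x))$.}

(ii) \emph{If $\Gamma$ is $\delta$-accurate for $\Lambda^*$, then}
$$\dist(x,\Lambda^*)\le\delta+\widehat\gamma\left\{(\|x\|_1-\mu)^++\phi(\vartheta(x))\right\}.$$

\emph{Proof.} (i) Fix $z\in\Lambda^*$, put $p=P(x-z)$ and $u=x-p$, and take $u^*$ from Lemma 2.2. Then $Au=Au^*=Az$ and $\|u^*\|_1\le\|z\|_1\le\mu$. Set $\theta=0$ if $\|u\|_1\le\mu$, and otherwise
$$\theta=\frac{\|u\|_1-\mu}{\|u\|_1-\|u^*\|_1}\in(0,1].$$
The point $x^*=(1-\theta)u+\theta u^*$ has $Ax^*=Az$ and, by convexity, $\|x^*\|_1\le\mu$. So $x^*\in\Lambda^*$. By Lemma 2.2,
$$\eta\|u-x^*\|_2\le\theta\,(\|u\|_1-\|u^*\|_1)=(\|u\|_1-\mu)^+\le(\|x\|_1-\mu)^++\|p\|_1 .$$
The claim follows from (\ref{p}) and $\|\vartheta(z)\|_\infty\le\rho^*$. For feasible $x$, use $\rho^*\le\phi(\vartheta(x))$.

(ii) By (\ref{sand}), the value $\omega$ of (\ref{LP3}) lies in $[0,\rho^*]$. So the $u$-parts of its solutions lie in $\Lambda^*_\Gamma$. The point $(x,|x|,\omega+\phi(\vartheta(x)))$ satisfies every constraint except possibly $\e^Tt\le\mu$, which it violates by $(\|x\|_1-\mu)^+$. Its objective value exceeds $\omega$ by $\phi(\vartheta(x))$. Apply Lemma 2.1 and then (\ref{tri}). ~$\Box$

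\vskip 0.07in
Part (ii) implies Theorem 5.3 of \cite{ZL17}, which asserts under the weak RSP the larger bound
$$\delta+2\widehat\gamma\left\{(\|x\|_1-\mu)^++2\phi(\vartheta(x))+\frac{\big|\mu-\|x\|_1\big|+2\sigma_k(x)_1}{c}\right\}.$$
The assumption can be dropped because a feasible $x$ with small residual is already nearly optimal for (\ref{LASSO}), whether or not it is sparse. As in \cite{ZL17}, the conclusion concerns some optimal solution, and does not say that $\Lambda^*$ is small.

\section{Conclusions}

The three stability theorems of Zhao and Li follow, with the same Robinson's constants, from the error bound for linear programs and one comparison of $\ell_1$-norms. If those particular constants are not required, the linear programs can be dropped as well. Fixing the measurements of an optimal solution removes the norm $\phi$ from the analysis. Stability is then governed by $c$ and by the least positive distance $\eta$ from a face of the cube to the range space of $A^T$. We do not claim that either family of constants is always smaller than the other, or that $\eta$ is easy to compute.

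\begin{thebibliography}{99}

\bibitem{AC02} D. Az\'e and J.-N. Corvellec, On the sensitivity analysis of Hoffman constants for systems of linear inequalities, \emph{SIAM J. Optim.}, 12 (2002), pp. 913--927.

\bibitem{B14} A. Barvinok, Thrifty approximations of convex bodies by polytopes, \emph{Int. Math. Res. Notices}, 16 (2014), pp. 4341--4356.

\bibitem{BF93} J.V. Burke and M.C. Ferris, Weak sharp minima in mathematical programming, \emph{SIAM J. Control Optim.}, 31 (1993), pp. 1340--1359.

\bibitem{CT07} E. Cand\`es and T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, \emph{Ann. Statist.}, 35 (2007), pp. 2313--2351.

\bibitem{FR13} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Springer, New York, 2013.

\bibitem{FT07} M.P. Friedlander and P. Tseng, Exact regularization of convex programs, \emph{SIAM J. Optim.}, 18 (2007), pp. 1326--1350.

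\bibitem{GHS11} M. Grasmair, M. Haltmeier and O. Scherzer, Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization, \emph{Comm. Pure Appl. Math.}, 64 (2011), pp. 161--182.

\bibitem{H52} A.J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards}, 49 (1952), pp. 263--265.

\bibitem{LT92} Z.-Q. Luo and P. Tseng, On the linear convergence of descent methods for convex essentially smooth minimization, \emph{SIAM J. Control Optim.}, 30 (1992), pp. 408--425.

\bibitem{MM79} O.L. Mangasarian and R.R. Meyer, Nonlinear perturbation of linear programs, \emph{SIAM J. Control Optim.}, 17 (1979), pp. 745--752.

\bibitem{NPV24} T.T.A. Nghia, H.N. Pham and N.V. Vo, Stable recovery of regularized linear inverse problems, arXiv:2412.11313, 2024.

\bibitem{R73} S.M. Robinson, Bounds for error in the solution set of a perturbed linear program, \emph{Linear Algebra Appl.}, 6 (1973), pp. 69--81.

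\bibitem{ST20} U. Schneider and P. Tardivel, The geometry of uniqueness, sparsity and clustering in penalized estimation, arXiv:2004.09106, 2020.

\bibitem{T96} R. Tibshirani, Regression shrinkage and selection via the lasso, \emph{J. Roy. Statist. Soc. Ser. B}, 58 (1996), pp. 267--288.

\bibitem{XZ19} J. Xu and Y.-B. Zhao, Stability analysis for a class of sparse optimization problems, arXiv:1904.09637, 2019.

\bibitem{ZYC15} H. Zhang, W. Yin and L. Cheng, Necessary and sufficient conditions of solution uniqueness in $\ell_1$ minimization, arXiv:1209.0652, 2012.

\bibitem{ZJL19} Y.-B. Zhao, H. Jiang and Z.-Q. Luo, Weak stability of $\ell_1$-minimization methods in sparse data reconstruction, \emph{Math. Oper. Res.}, 44 (2019), pp. 173--195.

\bibitem{ZL17} Y.-B. Zhao and D. Li, A theoretical analysis of sparse recovery stability of Dantzig selector and LASSO, arXiv:1711.03783, 2017.

\end{thebibliography}
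\end{document}
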